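# A sharp entropy threshold for the Cauchy formula for the adjoint variable in discounted infinite-horizon problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weakly overtaking optimal processes in infinite-horizon problems with a free right end. A theorem stated by Khlopin in 2011 gives the adjoint variable by the Cauchy formula of Aseev and Kryazhimskii, provided that the improper integral in this formula converges and is continuous in the initial state. Its proof also uses uniformity in the horizon. We find the discount rates for which this uniformity is unnecessary, and weaken the other hypotheses.

Consider the trajectories generated by the optimal control from nearby initial states. Suppose that along them the state derivatives of the dynamics of orders $1,\dots,r$ are bounded and the gradient of the integrand is $O(e^{-\rho t})$. Let $h$ be their entropy and $\beta$ their uniform expansion rate. If $\rho>h+(\beta-h)/r$, then the integral converges for almost all nearby initial states, and its values yield a necessary transversality condition. If, in addition, it converges at the given initial state and is continuous there in a suitable mean, then the Cauchy formula holds. The threshold is exact for all $r$, $h$ and $\beta$: at or below it, the formula can fail even when the integral converges for all nearby initial states and depends smoothly on them.

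## Introduction

The relations of the Pontryagin maximum principle remain necessary on an infinite horizon [1, 2], but they leave the initial value of the adjoint variable undetermined. Aseev and Kryazhimskii [3] fixed this value by an improper integral, under a dominating discount assumption. Let $\Lambda_\xi$ denote this integral, computed with the optimal control and the initial state $\xi$. The main theorem of Khlopin [4] asks that $\Lambda_\xi$ converge and be continuous in $\xi$. Its proof needs the truncated integrals to be continuous in $\xi$ uniformly in the horizon, and the later versions [5, 6] assume a joint limit in $\xi$ and the horizon. Other sufficient conditions are given in [7–10].

Here the uniformity is replaced by the inequality $\rho>h+(\beta-h)/r$, for discounted problems whose dynamics has bounded state derivatives of orders $1,\dots,r$. For $r=1$ this is a dominating discount condition. For $r=\infty$ it says that the discount rate exceeds the entropy, which may be zero even for a very unstable system.

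Under this inequality, $\Lambda_\xi$ converges almost everywhere and restricts the adjoint variable without any continuity assumption. For the Cauchy formula itself it then suffices that $\Lambda_0$ converge and that $\Lambda$ be continuous at $0$ in the $L^q$ mean, where $q\ge1$ exceeds the corank of the process (Theorem 1). Theorem 2 shows that the inequality cannot be relaxed. In particular, the theorem of [4] is not true as printed.

The link with entropy rests on Yomdin's method for estimating volume growth [11], in the form developed for curves by Burguet [12]. The estimate that we need is proved in full.

## 1. Definitions and notation

Let $\mathbb T=[0,\infty)$ and $\mathbb X=\mathbb R^m$, and let $\mathbb D$ be the closed unit ball of $\mathbb X$. Gradients and adjoint variables are row vectors. We consider the system and payoff
$$\dot x=f(t,x,u),\quad x(0)=0,\quad u\in U(t);\qquad J_T(u)=\int_0^T g(t,x(t),u(t))\,dt.$$
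Admissible controls are the measurable selectors of $U$. Two conditions are assumed throughout.

**Condition (u).** $U$ is a measurable multifunction with nonempty compact values in a Euclidean space, and it is bounded on bounded intervals.

**Condition (f).** The maps $f,g,f_x,g_x$ are measurable in $t$ and continuous in $(x,u)$. On each compact set of $(x,u)$ they have locally summable majorants. Moreover, $|f(t,x,u)|\le \mu(t)(1+|x|)$ for $u\in U(t)$, where $\mu$ is locally summable.

We fix an admissible pair $(x^0,u^0)$ that is *optimal* in the weakly overtaking sense:
$$\liminf_{T\to\infty}\big(J_T(u)-J_T(u^0)\big)\le0\quad\text{for every admissible }u.$$
The payoff need not converge. Every pair that is optimal in the sense of [4] is optimal in this sense.

Let $x_\xi$ solve $\dot x=f(t,x,u^0(t))$, $x(0)=\xi$. For each $t$, the map $\xi\mapsto x_\xi(t)$ is a $C^1$ diffeomorphism of $\mathbb X$. Denote its derivative by $A_\xi(t)$, and put $A=A_0$. Define
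$$W_T(\xi)=\int_0^T\big[g(t,x_\xi(t),u^0(t))-g(t,x^0(t),u^0(t))\big]dt,$$
$$I_\xi(T)=\nabla W_T(\xi)=\int_0^T g_x(t,x_\xi(t),u^0(t))A_\xi(t)\,dt,\qquad \Lambda_\xi=\lim_{T\to\infty}I_\xi(T).$$
We call $\Lambda_\xi$ the *Cauchy integral*. It is defined where the limit exists and is finite.

## 2. Relations of the maximum principle

Put $\mathcal H(x,t,u,\lambda,\psi)=\psi f(t,x,u)+\lambda g(t,x,u)$. The relations of the maximum principle, required for almost all $t$, are
$$\dot\psi(t)=-\mathcal H_x(x^0(t),t,u^0(t),\lambda,\psi(t)),\tag{2.1}$$
$$\mathcal H(x^0(t),t,u^0(t),\lambda,\psi(t))=\max_{v\in U(t)}\mathcal H(x^0(t),t,v,\lambda,\psi(t)).\tag{2.2}$$
The solution of (2.1) with $\psi(0)=p$ is
$$\psi(t)=\big(p-\lambda I_0(t)\big)A^{-1}(t).\tag{2.3}$$
A nonzero pair $(\lambda,p)$ with $\lambda\ge0$ is called a *multiplier* if (2.3) satisfies (2.2).

Take a Castaing representation of $U$, that is, admissible controls $v_i$ whose values are dense in $U(t)$. Put
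$$\Delta_if(t)=f(t,x^0(t),v_i(t))-f(t,x^0(t),u^0(t)),$$
and define $\Delta_ig$ in the same way. Let $\Theta\subset(0,\infty)$ consist of the common Lebesgue points of these functions and of the majorants from (f), taken for a countable exhausting family of compact sets. Denote by $\mathcal N$ the set of all pairs $(a,w)$ of the form
$$w=A^{-1}(\theta)\Delta_if(\theta),\qquad a=\Delta_ig(\theta)-I_0(\theta)w,\qquad \theta\in\Theta,\ i\in\mathbb N.$$
By (2.3), the corresponding increment of $\mathcal H$ equals $\lambda a+pw$. Hence a nonzero pair with $\lambda\ge0$ is a multiplier as soon as
$$\lambda a+pw\le0\qquad\text{for all }(a,w)\in\mathcal N.\tag{2.4}$$

Let $E$ be the linear span of these vectors $w$. The number $c=m-\dim E$ is the *corank* of the process. For example, $c=0$ if $f(t,x^0(t),U(t))$ has interior points for all $t$ in a set of positive measure.

The next statement is the classical needle construction [1]. As in [4], the perturbed state is carried back to time zero along the flow of $u^0$.

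**Proposition 1.** *Let $(a_j,w_j)\in\mathcal N$ for $j=1,\dots,k$. There is a continuous map $s\mapsto\xi(s)$, defined for small $s\in[0,\infty)^k$, such that*
$$\xi(s)=\sum_j s_jw_j+o(|s|),\qquad \sum_j s_ja_j+\liminf_{T\to\infty}W_T(\xi(s))\le o(|s|).\tag{2.5}$$

*Proof.* Let $(a_j,w_j)$ come from $(\theta_j,i_j)$, and put $\bar\theta=\max_j\theta_j$. Replace $u^0$ by $v_{i_j}$ on an interval of length $s_j$ immediately to the left of $\theta_j$. Intervals with the same $\theta_j$ are placed side by side in a fixed order. Denote the resulting process by $(x^s,u^s)$.

By Gronwall's inequality, $x^s$ depends continuously on $s$, and $|x^s-x^0|=O(|s|)$ on $[0,\bar\theta]$. Since the $\theta_j$ are Lebesgue points, linearization gives
$$x^s(\bar\theta)-x^0(\bar\theta)=A(\bar\theta)\sum_j s_jw_j+o(|s|),$$
$$J_{\bar\theta}(u^s)-J_{\bar\theta}(u^0)=\sum_j s_j\big(a_j+I_0(\bar\theta)w_j\big)+o(|s|).$$
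Define $\xi(s)$ by $x_{\xi(s)}(\bar\theta)=x^s(\bar\theta)$. The first relation in (2.5) follows, and $W_{\bar\theta}(\xi(s))=I_0(\bar\theta)\sum s_jw_j+o(|s|)$. For $T\ge\bar\theta$ we therefore have
$$J_T(u^s)-J_T(u^0)=\sum_j s_ja_j+W_T(\xi(s))+o(|s|),$$
where the remainder does not depend on $T$. Optimality gives the second relation. ∎

## 3. Transversality conditions

We first derive a boundary condition from convergence of the Cauchy integral in the mean.

**Condition (m).** There is a closed cube $Q$ centred at $0$ such that $\Lambda_\xi$ exists for almost all $\xi\in Q$ and, as $T\to\infty$, the functions $\xi\mapsto I_\xi(T)$ converge to $\Lambda$ in $L^1(Q)$, while $W_T$ converges uniformly on $Q$.

Under (m), the limit $W=\lim W_T$ is continuous, $W(0)=0$, and $\Lambda$ is the distributional gradient of $W$.

**Remark 1.** Suppose that $\Lambda_\xi$ exists on $Q$ and that $I_\xi(T)$ is bounded on $Q\times\mathbb T$. Then (m) holds, by dominated convergence and the Arzelà–Ascoli theorem. This covers the theorem of [4] under the assumption used in its proof, namely $\sup_T|I_\xi(T)-I_0(T)|\to0$ as $\xi\to0$.

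For small $\delta>0$, let $\mathcal L_\delta$ be the essential range of $\Lambda$ on $\delta\mathbb D$, and let $K_\delta$ be the closed convex cone generated by $\{1\}\times\mathcal L_\delta$. Put
$$K=\bigcap_{\delta>0}K_\delta,\qquad \mathcal L=\bigcap_{\delta>0}\mathcal L_\delta .$$

**Proposition 2.** *Under (m), the cone $K$ contains a multiplier. If $\Lambda$ is essentially bounded near $0$, then $(1,p)$ is a multiplier for some $p\in\operatorname{co}\mathcal L$.*

*Proof.* Fix $\delta$ and put
$$K^*=\{(a,w):\ \lambda a+pw\ge0\text{ for all }(\lambda,p)\in K_\delta\}.$$
If $(a,w)\in K^*$, then $a+\Lambda_\xi w\ge0$ almost everywhere in $\delta\mathbb D$. Mollifying $W$ and integrating along the segment $[0,w]$, we obtain
$$a+W(w)\ge0\qquad\text{for }(a,w)\in K^*,\ |w|<\delta.\tag{3.1}$$

Suppose that $K_\delta$ contains no nonzero solution of (2.4). Let $\mathcal C$ be the convex cone generated by $\mathcal N$. By the bipolar theorem, the convex cone $\mathcal C-K^*$ has trivial polar, so it equals $\mathbb R^{1+m}$.

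Represent each coordinate vector and its negative as an element of $\mathcal C-K^*$. Combining these representations, we get finitely many $(a_j,w_j)\in\mathcal N$ and continuous positively homogeneous maps $s_j(z)\ge0$ and $(\hat a(z),\hat w(z))\in K^*$ such that
$$\sum_j s_j(z)(a_j,w_j)-(\hat a(z),\hat w(z))=z\qquad\text{for all }z\in\mathbb R^{1+m}.$$

Take $z=\varepsilon(1,y)$ with $y\in\mathbb D$. By (2.5), $\xi(s(z))-\hat w(z)=\varepsilon y+o(\varepsilon)$ uniformly in $y$. For small $\varepsilon>0$, Brouwer's theorem gives $y$ with $\xi(s(z))=\hat w(z)$. For this $y$, (3.1) yields
$$\sum_j s_j(z)a_j+W(\xi(s(z)))=\varepsilon+\hat a(z)+W(\hat w(z))\ge\varepsilon,$$
which contradicts (2.5).

Thus the unit vectors of $K_\delta$ satisfying (2.4) form nested nonempty compact sets. A common point of these sets is a multiplier in $K$.

If $\mathcal L_\delta$ is bounded, the nonzero elements of $K_\delta$ are the positive multiples of the pairs $(1,p)$ with $p\in\operatorname{co}\mathcal L_\delta$. Finally, $\bigcap_\delta\operatorname{co}\mathcal L_\delta=\operatorname{co}\mathcal L$, by Carathéodory's theorem and compactness. ∎

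### Condition (m) as a consequence of an entropy bound

Let $r\in\{1,2,\dots,\infty\}$, with the convention $1/\infty=0$.

**Condition $(\mathbf d_r)$.** The map $f(t,\cdot,u^0(t))$ is of class $C^r$, and its derivatives have locally summable majorants on compact sets. There are a closed cube $Q$ centred at $0$ and numbers $\rho>0$ and $M_j$ such that, for all $\xi\in Q$, almost all $t$ and all finite $j$ with $1\le j\le r$,
$$\|D_x^jf(t,x_\xi(t),u^0(t))\|\le M_j,\qquad |g_x(t,x_\xi(t),u^0(t))|\le M_0e^{-\rho t}.$$

The *expansion rate* $\beta$ is the infimum of all $b>0$ for which there is $C_b\ge1$ with
$$\|A_\xi(t)A_\xi^{-1}(s)\|\le C_be^{b(t-s)}\qquad\text{for }\xi\in Q,\ t\ge s\ge0.$$

By a *coordinate segment* we mean a segment in $Q$ parallel to an edge of $Q$. A set $B\subset Q$ is *$(T,\varepsilon)$-small* if $|x_\xi(t)-x_{\xi'}(t)|\le\varepsilon$ for all $\xi,\xi'\in B$ and $t\le T$. Let $N(T,\varepsilon)$ be the least $N$ such that every coordinate segment can be covered by $N$ such sets. The *entropy* is
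$$h=\lim_{\varepsilon\downarrow0}\ \limsup_{T\to\infty}\frac1T\ln N(T,\varepsilon).$$
Clearly $0\le h\le\beta\le M_1$. Covering the whole cube instead gives the usual topological entropy of $Q$ in the sense of Bowen [13]. That quantity is at least $h$, so it may replace $h$ in the sufficient conditions below.

Let $\ell(t)$ be the supremum of the lengths of the images of coordinate segments under $\xi\mapsto x_\xi(t)$. In the next proof, the polynomial approximation is Yomdin's idea [11]. Sorting almost straight arcs by their stretching is due to Burguet [12].

**Proposition 3.** *Under $(\mathbf d_r)$,*
$$\limsup_{t\to\infty}\frac1t\ln\ell(t)\le h+\frac{\beta-h}{r}.$$

*Proof.* For $r=1$ the claim is immediate, and for $r=\infty$ it follows from the finite cases. So let $2\le r<\infty$. The letter $C$ denotes constants depending only on $r$ and $m$.

Fix $b>\beta$ and $\tau\ge1$, and put $L=C_be^{b\tau}$. Let $\Phi_n$ be the transition map from time $(n-1)\tau$ to time $n\tau$. At the points $x_\xi((n-1)\tau)$ with $\xi\in Q$, we have
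$$\|D\Phi_n\|\le L,\qquad\|(D\Phi_n)^{-1}\|\le e^{M_1\tau},\qquad\|D^j\Phi_n\|\le M(\tau)\quad(2\le j\le r).$$
The last two bounds follow from the variational equations, and $M(\tau)$ does not depend on $n$. Choose $\varepsilon\in(0,1]$ with $M(\tau)\varepsilon\le1$. Let $\gamma_0$ parametrize a coordinate segment with unit speed, and put $\gamma_n=\Phi_n\circ\gamma_{n-1}$.

*Step 1: tame intervals.* For a closed parameter interval $J$ considered at level $n$, put $e_J=\max_J|\gamma_n'|$. Call $J$ *tame* if
$$|J|^{j-1}\max_J|\gamma_n^{(j)}|\le e_J/4\qquad(2\le j\le r),$$
and *short* if $e_J|J|\le\varepsilon$. On a tame interval, $\gamma_n'$ varies by at most $e_J/4$. Hence
$$|\gamma_n'|\ge\tfrac34e_J,\qquad|\gamma_n(s)-\gamma_n(s')|\ge\tfrac34e_J|s-s'|\qquad\text{on }J.\tag{3.2}$$
In particular, cutting a tame interval into equal parts gives tame intervals.

*Step 2: one transition.* Let $J=[s_0,s_0+|J|]$ be tame and short at level $n-1$. Put
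$$v(s)=\gamma_n'(s_0+s|J|)/e_J,\qquad s\in[0,1].$$
The derivatives of $s\mapsto\gamma_{n-1}(s_0+s|J|)$ of orders $1,\dots,r$ are bounded by $e_J|J|\le\varepsilon$. The chain rule therefore gives
$$\tfrac34e^{-M_1\tau}\le|v|\le L,\qquad|v^{(r-1)}|\le L+CM(\tau)\varepsilon\le CL.$$
Thus $[0,1]$ is covered by the sets $S_k=\{2^k\le|v|<2^{k+1}\}$, where $k$ runs over the integers with $\frac38e^{-M_1\tau}\le2^k\le L$. The number $\nu$ of these integers is $O(\tau)$ for fixed $b$.

Fix such a $k$. Cut $[0,1]$ into at most $C(L2^{-k})^{1/(r-1)}$ equal intervals $I$, so that on each of them the Taylor polynomial $P$ of $v$ of degree $r-2$ satisfies
$$|I|^j\,|(v-P)^{(j)}|\le2^{k-1}\qquad(0\le j\le r-1).$$
Then $S_k\cap I$ lies in $\{s\in I:|P(s)|<3\cdot2^k\}$. This set has at most $2r$ components, because $|P|^2$ is a polynomial of degree at most $2r-4$.

On the closure $I'$ of a component we have $|v|\le4\cdot2^k$. Markov's inequality for $P$ gives $|I'|^j|v^{(j)}|\le C2^k$ there, for $1\le j\le r-1$. Cut $I'$ into $\lceil4C\rceil$ equal parts and keep those that meet $S_k$. Since $\max|v|\ge2^k$ on each retained part, the corresponding intervals $J'\subset J$ are tame at level $n$.

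For each $k$ we have obtained at most $C(L2^{-k})^{1/(r-1)}$ intervals $J'$. They have disjoint interiors and satisfy $e_{J'}\le4\cdot2^ke_J$.

Finally, cut each $J'$ into $\lceil e_{J'}|J'|/\varepsilon\rceil$ equal parts. We call these parts the *children* of $J$. They are tame and short at level $n$, they cover $J$, and their total length is at most $\nu|J|$.

Let $B$ be a set of parameters with $\operatorname{diam}\gamma_n(B)\le\varepsilon$. If $J'$ has more than one part, each part has length at least $\varepsilon/(2e_{J'})$. By (3.2), $B$ meets at most four of them. Summing over $J'$ and $k$, we get
$$\sum_{\substack{J''\text{ child of }J\\ J''\cap B\ne\emptyset}}e_{J''}^{1/(r-1)}\le C\nu\,(Le_J)^{1/(r-1)}.\tag{3.3}$$

*Step 3: iteration.* Cut the initial segment into equal short intervals. Let $\mathcal J_n$ be the family of their descendants at level $n$, counted with multiplicity. This family covers the segment, and
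$$\sum_{J\in\mathcal J_n}|J|\le C'\nu^n.$$
Here and below $C'$ depends neither on $n$ nor on the segment.

Cover the segment by $N(n\tau,\varepsilon)$ sets that are $(n\tau,\varepsilon)$-small. If a child meets one of these sets, so does its parent. Applying (3.3) $n$ times for each set gives
$$\sum_{J\in\mathcal J_n}e_J^{1/(r-1)}\le C'N(n\tau,\varepsilon)\big(C\nu L^{1/(r-1)}\big)^n.$$
Since $e_J|J|\le1$, Hölder's inequality yields
$$\operatorname{length}\gamma_n\le\sum_{J\in\mathcal J_n}(e_J|J|)^{1/r}\le\Big(\sum e_J^{1/(r-1)}\Big)^{1-1/r}\Big(\sum|J|\Big)^{1/r}\le C'N(n\tau,\varepsilon)^{1-1/r}\big(C\nu L^{1/r}\big)^n.$$
Between times $n\tau$ and $(n+1)\tau$, lengths grow by a factor of at most $L$. Hence
$$\limsup_{t\to\infty}\frac{\ln\ell(t)}t\le\Big(1-\frac1r\Big)h+\frac br+\frac{\ln(C\nu C_b)}{\tau}.$$
Let $\tau\to\infty$ and then $b\downarrow\beta$. ∎

**Corollary 1.** *Assume $(\mathbf d_r)$ and*
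$$\rho>h+\frac{\beta-h}{r}.\tag{3.4}$$
*Then the Cauchy integral converges absolutely for almost all $\xi\in Q$, and (m) holds.*

*Proof.* By Proposition 3, $e^{-\rho t}\ell(t)$ is summable on $\mathbb T$. Fubini's theorem along coordinate segments gives $\int_Q\|A_\xi(t)\|\,d\xi\le\mathrm{const}\cdot\ell(t)$. Hence $g_xA_\xi$ is summable on $Q\times\mathbb T$. This gives absolute convergence almost everywhere and convergence in $L^1(Q)$.

Every $\xi\in Q$ is joined to $0$ by at most $m$ coordinate segments. The integrand of $W_T(\xi)$ is therefore bounded in absolute value by $mM_0e^{-\rho t}\ell(t)$, so $W_T$ converges uniformly. ∎

## 4. The Cauchy formula for the adjoint variable

The formula of [3] corresponds to the transversality condition
$$\lim_{T\to\infty}\psi(T)A(T)=0.\tag{4.1}$$
Under (m), Proposition 2 already gives this formula when $\Lambda$ is continuous at $0$. For $\rho<\beta$, however, $\Lambda$ may be unbounded in every neighbourhood of $0$. We therefore use limits in the mean. Call an exponent $q\in[1,\infty)$ *suitable* if $q>c$ or $q=c=1$, where $c$ is the corank.

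**Proposition 4.** *Assume (m). If, for some suitable $q$ and some $p$,*
$$\lim_{\delta\downarrow0}\ \delta^{-m}\int_{\delta\mathbb D}|\Lambda_\xi-p|^q\,d\xi=0,\tag{4.2}$$
*then $(1,p)$ is a multiplier.*

*Proof.* Put $V_\delta(z)=W(\delta z)/\delta-pz$. By (4.2), $\nabla V_\delta\to0$ in $L^q(R\mathbb D)$ for each $R$.

We next use the standard argument for mean differentiability of Sobolev functions [14, Ch. 6]. For $0<\varepsilon<1$, mollification gives
$$V_\delta(z)-V_\delta(\varepsilon z)=\int_\varepsilon^1\nabla V_{t\delta}(z)\,z\,dt\qquad\text{for almost all }z\in R\mathbb D.$$
Apply Minkowski's inequality and let $\varepsilon\downarrow0$. Since $V_\delta$ is continuous and vanishes at $0$, we obtain
$$\|V_\delta\|_{L^q(R\mathbb D)}\le R\sup_{0<t\le1}\|\nabla V_{t\delta}\|_{L^q(R\mathbb D)}\to0.$$
Thus $V_\delta\to0$ in $W^{1,q}$ on every ball.

Choose $\delta_n\downarrow0$ such that $\sum_n\|V_{\delta_n}\|^q_{W^{1,q}(n\mathbb D)}<\infty$. By Fubini's theorem, for almost all $y\in E$ the restrictions of $V_{\delta_n}$ to $y+E^\perp$ tend to zero locally in $W^{1,q}$. These restrictions are continuous, and $\dim E^\perp=c$. Since $q$ is suitable, the Sobolev embedding shows that they tend to zero locally uniformly. (For $c=0$ this is convergence at the point $y$.) Call such points $y$ *good*.

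Take any $(a_0,w_0)\in\mathcal N$. Choose $(a_j,w_j)\in\mathcal N$, $j=1,\dots,d$, so that $w_1,\dots,w_d$ form a basis of $E$. The point $y=w_0+\sum\alpha_jw_j$ is good for almost all $\alpha\in(0,1)^d$. Fix such an $\alpha$. If $d=0$, there is no parameter $\alpha$, and $y=0$ is good.

Apply Proposition 1 to these $d+1$ pairs, and let $\pi$ be the orthogonal projection onto $E$. The continuous maps
$$\alpha'\mapsto\delta_n^{-1}\pi\,\xi\big(\delta_n(1,\alpha')\big)$$
converge uniformly on $[0,1]^d$ to the affine isomorphism $\alpha'\mapsto w_0+\sum\alpha_j'w_j$. By Brouwer's theorem, for large $n$ they take the value $y$ at points $\alpha^n\to\alpha$.

The points $z_n=\delta_n^{-1}\xi(\delta_n(1,\alpha^n))$ lie in $y+E^\perp$ and tend to $y$. Hence $V_{\delta_n}(z_n)\to0$. Dividing the inequality in (2.5) by $\delta_n$ and passing to the limit, we get
$$a_0+\sum_j\alpha_ja_j+p\Big(w_0+\sum_j\alpha_jw_j\Big)\le0.$$
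Letting $\alpha\to0$ through values for which $y$ is good gives (2.4). ∎

Suppose that $\Lambda_0$ exists. By (2.3), $\psi(T)A(T)\to\psi(0)-\lambda\Lambda_0$ for every solution of (2.1). So (4.1) is equivalent to $\psi(0)=\lambda\Lambda_0$, which determines $(\lambda,\psi)$ up to a factor. Together with Corollary 1 and Propositions 2 and 4, this proves the main result.

**Theorem 1.** *Let (u) and (f) hold, and let $(x^0,u^0)$ be weakly overtaking optimal. Assume $(\mathbf d_r)$ with $\rho>h+(\beta-h)/r$. Then the following statements hold.*

1. *The Cauchy integral $\Lambda_\xi$ converges absolutely for almost all $\xi\in Q$, and $\Lambda\in L^1(Q)$.*

2. *There is a multiplier in $K$. If $\Lambda$ is essentially bounded near $0$, the maximum principle holds with $\lambda=1$ and $\psi(0)\in\operatorname{co}\mathcal L$.*

3. *Suppose also that $\Lambda_0$ exists and that (4.2) holds with $p=\Lambda_0$ and some suitable $q$. Then (2.1), (2.2), (4.1) have exactly one solution with $\lambda\ge0$ and $\lambda+|\psi(0)|=1$, namely*
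$$\lambda^0=\frac1{1+|\Lambda_0|},\qquad\psi^0(T)=\lambda^0\int_T^\infty g_x(t,x^0(t),u^0(t))A(t)\,dt\;A^{-1}(T).\tag{4.3}$$

*Statements 2 and 3 remain true if $(\mathbf d_r)$ and the inequality for $\rho$ are replaced by (m).*

Continuity of $\Lambda$ at $0$ implies (4.2) for every $q$. By Remark 1, Theorem 1 therefore contains the theorem of [4] in the form supported by its proof. If $c\le1$, it suffices that $0$ be a Lebesgue point of $\Lambda$. If $r=\infty$ and $h=0$, every positive discount rate is allowed.

Without asymptotic assumptions, the result of [6, Theorem 4.1] places $\psi(0)$, in the normal case, in the convex hull of the limit points of $I_\xi(T)$ as $\xi\to0$, $T\to\infty$ and $W_T(\xi)\to0$. Under (m), every element of $\mathcal L$ is such a limit point. Hence, for essentially bounded $\Lambda$, statement 2 refines that condition. The gain can be as large as possible.

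**Example 1.** Let $m=1$ and $0<\rho<1$. Suppose that for $u=u^0$ we have
$$f=\sin x,\qquad g=e^{-\rho t}\big(\phi'(x)\sin x-\rho\phi(x)\big),$$
where $\phi\not\equiv0$ is smooth and supported in $(1,2)$. Take $Q\subset(-1,1)$. The flow preserves order and stays in $(-\pi,\pi)$. Cutting $Q$ at the preimages of a fine grid at integer times gives $N(T,\varepsilon)=O(T)$ for each $\varepsilon$, so $h=0$.

Here $W_T(\xi)=e^{-\rho T}\phi(x_\xi(T))$. Thus $\Lambda\equiv0$ on $Q$, and Theorem 1 gives the multiplier $(1,0)$. On the other hand,
$$I_\xi(T)=e^{-\rho T}\phi'(x_\xi(T))\,\frac{\sin x_\xi(T)}{\sin\xi}.$$
For $\xi$ of order $e^{-T}$, this takes values of both signs and of order $e^{(1-\rho)T}$. The limit points used in [6] therefore fill the whole line.

The known sufficient conditions for (4.3) include the existence of a joint limit of $I_\xi(T)$ [5, 6], a summable bound on payoff increments that is linear in $|\xi|$ [7], differentiability of the conditional cost [8], and a lower first-order estimate of the payoff in every direction [9]. Theorem 1 does not contain these results, which need no entropy bound. It does apply to problems in which all of these conditions fail.

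**Example 2.** Let $m\ge3$, $1\le q<m-1$ and $0<\rho<1$. Choose $k>1$ with $(m-1)(k-1)\ge qk$. Suppose that for $u=u^0\equiv0$ the data are
$$\dot x_1=\sin x_1,\qquad\dot x_j=k\sin x_j\quad(2\le j\le m),\qquad g=-e^{-\rho t}G(x).$$
Here $G\ge0$ is smooth, is supported in $[1,2]\times[-1,1]^{m-1}$, and does not vanish identically on the first axis. As in Example 1, $r=\infty$ and $h=0$. Also $\Lambda_0=0$.

We have $\tan(x_1(t)/2)=e^t\tan(\xi_1/2)$, and the same formula with $e^{kt}$ holds for the other coordinates. For $|\xi|\le\delta$, the integrand of $\Lambda_\xi$ vanishes unless $t\ge\ln(1/\delta)$ and $\xi$ lies in a box of volume $O(e^{-(1+(m-1)k)t})$. The integrand is $O(e^{(k-\rho)t})$. Minkowski's inequality gives
$$\delta^{-m/q}\|\Lambda\|_{L^q(\delta\mathbb D)}=O\big(\delta^{\rho-k+(m-1)(k-1)/q}\big)=O(\delta^\rho).$$
So (4.2) holds with $p=0$. Hence (4.3) is valid in every problem with these data in which $u^0$ is optimal and $c\le1$ or $c<q$.

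For $0<s<1$, the trajectory from $(s,0,\dots,0)$ crosses the support of $G$ by time $\ln(1/s)+O(1)$. Therefore
$$W(s,0,\dots,0)\le-\kappa s^\rho$$
for some $\kappa>0$. This violates each of the conditions from [5–9] listed above.

The corank matters here. Let $U=[0,1/2]$. On the time interval $[0,1]$, add $u$ to the first equation and $\kappa e^{-\rho}u$ to $g$. Then $c=m-1$, and $s=x_1(1)$ satisfies $\int_0^1u\,dt\le s<1$. The payoff is at most $\kappa e^{-\rho}(s-s^\rho)\le0$, so $u^0$ is optimal. But $\lambda=1$, $\psi\equiv0$ violates (2.2).

Thus no exponent $q<c$ can be allowed in statement 3. We do not decide the case $q=c\ge2$. The example also shows that its positive part cannot follow from any criterion stated only in terms of $f(\cdot,\cdot,u^0)$ and $g(\cdot,\cdot,u^0)$.

### Exactness of inequality (3.4)

**Theorem 2.** *Let $r\in\{1,2,\dots,\infty\}$, $0\le h_0\le\beta_0$ and*
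$$0<\rho\le\rho_*:=h_0+\frac{\beta_0-h_0}{r}.$$
*There are a problem in $\mathbb R^6$ with $U\equiv[-1,1]$ and an optimal pair with the following properties.*

1. *The data satisfy (f), are $C^\infty$ in $(x,u)$, and are piecewise constant in $t$. Moreover, $|g|+|g_x|\le\mathrm{const}\cdot e^{-\rho t}$ everywhere.*

2. *Condition $(\mathbf d_r)$ holds with $\beta\le\beta_0$. The topological entropy of $Q$, and hence $h$, is at most $h_0$.*

3. *The integral $\Lambda_\xi$ converges absolutely for every $\xi\in Q$ and is $C^\infty$ in $\xi$, but $(1,\Lambda_0)$ is not a multiplier.*

Such a problem satisfies all the printed hypotheses of the theorem of [4]. The conclusion of that theorem fails for it, as do the conclusions of statements 2 and 3 of Theorem 1.

The construction makes the payoff differ from a smooth function by a function of Cantor staircase type. The term $(\beta_0-h_0)/r$ is produced by amplifying a ripple that is bounded in $C^r$. This device is familiar from the examples showing that Yomdin's inequality is sharp [11].

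*Proof.* We work in $\mathbb C^3=\mathbb R^6$. A translation will move the initial state to $0$. Put $\mathbf e(\theta)=e^{2\pi i\theta}$, and measure arguments in turns, so that $z=|z|\,\mathbf e(\arg z)$.

Choose smooth functions $\mathsf a,\mathsf b:\mathbb R\to\mathbb R$ such that $\mathsf a(\theta)-\theta$ and $\mathsf b(\theta)-\theta$ have period $1$, and
$$\mathsf a=0\text{ on }[-\tfrac14,\tfrac14],\qquad\mathsf b'=0\text{ outside }[\tfrac18,\tfrac14]+\mathbb Z.$$
Let $\chi$ be smooth, equal to $1$ on $[-\frac14,\frac14]$, and supported in $(-\frac12,\frac12)$. Put
$$P_n=\big\lceil e^{(\beta_0-h_0)n/r}\big\rceil,\qquad R_n=\big\lceil e^{h_0n+\sqrt n}\,\big\rceil,\qquad N_n=P_nR_n,\qquad E_n=P_n^rR_n.$$
For $r=\infty$ we read $P_n=P_n^r=1$. Then
$$\ln N_n\ge\rho_*n+\sqrt n,\qquad 0\le\ln E_n\le\beta_0n+\sqrt n+O(1).$$

*Step 1: the dynamics.* The state is $(z,y,w)$. On $[0,1]$, let $\dot z=2\pi iuz$ and $\dot y=\dot w=0$. After time $1$ the control has no effect.

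Divide $[1,\infty)$ into consecutive cycles numbered $n=n_0,n_0+1,\dots$, where $n_0$ is large. Cycle $n$ has the four phases below. Coordinates that are not mentioned stay constant.

| Phase | Duration | Equations |
|---|---|---|
| I | $1$ | rest |
| II | $1$ | $\dot y=P_n^{-r}\chi(\lvert z\rvert-1)\,\mathbf e(P_n\mathsf a(\arg z))$ |
| III | $n$ | $\dot y=n^{-1}(\ln E_n)y,\quad\dot z=-z,\quad\dot w=-(2\beta_0+2)w$ |
| IV | $1$ | $\dot z=\chi(\lvert y\rvert-R_n)\,\mathbf e(R_n\arg y)$ |

After each cycle, the names $y$ and $w$ are interchanged. Cycle $n$ starts at time $T_n=n^2/2+O(n)$.

These vector fields are single-valued and smooth. Their derivatives of orders $1,\dots,r$ are bounded uniformly in $n$. In phase II this is ensured by the factor $P_n^{-r}$. In phase IV it follows from $\|D^j\arg y\|=O(R_n^{-j})$ on the support of the cutoff.

The logarithmic norm of $f_x$ is bounded in the phases of unit length, and it is at most $\beta_0+o(1)$ in phase III. An interval of length $t$ meets $O(1+\sqrt t)$ cycles. Hence $\beta\le\beta_0$.

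Put
$$\Omega_n=\big\{\big||z|-1\big|<\tfrac14,\ |y|<e^{-n}/E_n,\ |w|<4R_n\big\},$$
and let $\Omega_n'$ be the same set with all three bounds halved. Start cycle $n$ at a point of $\Omega_n$, and put $\theta=\arg z$ and $\varphi_n=P_n\mathsf a(\theta)$. Integrating the four phases gives the final values, before the interchange of names:
$$y^+=R_n\mathbf e(\varphi_n)+O(e^{-n}),\qquad z^+=\mathbf e(R_n\varphi_n)+O(e^{-n}),\qquad|w^+|<4R_ne^{-(2\beta_0+2)n}.\tag{4.4}$$
For the second formula we used $\arg y^+=\varphi_n+O(e^{-n}/R_n)$.

If $n_0$ is large, the cycle followed by the interchange therefore maps $\Omega_n$ into $\Omega_{n+1}'$. Moreover,
$$\arg z^+=N_n\mathsf a(\theta)+\eta_n\pmod 1,$$
where $\eta_n$ is a smooth single-valued function on $\Omega_n$ with $|\eta_n|\le1/10$. By Gronwall's inequality, $|\nabla\eta_n|\le e^{O(n)}$.

*Step 2: the entropy.* Let $Q\subset\Omega_{n_0}'$ be a closed cube, and let $u\equiv0$. Consider a trajectory from $Q$ during cycle $n>n_0$. Up to an error $O(e^{-n})$, each coordinate is a linear combination of
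$$R_j\mathbf e(\varphi_j),\qquad\mathbf e(R_j\varphi_j)\qquad(j=n-1,\,n).$$
The coefficients lie in $[0,1]$ and depend only on time. The displayed functions are $2\pi R_j$-Lipschitz in $\varphi_j\bmod1$.

Fix $\varepsilon>0$. A fixed finite partition of $Q$ takes care of the initial cycles, in which the error is not yet small compared with $\varepsilon$. Refine this partition by specifying, for each $j\le n$, which of $O(R_j/\varepsilon)$ equal arcs contains $\varphi_j\bmod 1$. The resulting sets are $(T_{n+1},\varepsilon)$-small. The logarithm of their number is at most
$$\sum_{j\le n}\ln R_j+O_\varepsilon(n)=h_0n^2/2+o(n^2).$$
So the topological entropy of $Q$ is at most $h_0$.

*Step 3: the payoff.* On $\Omega_n$, with $\theta=\arg z$, define
$$G_n=\mathsf b(\theta)-N_n^{-1}\,\mathsf b\big(N_n\mathsf a(\theta)+\eta_n\big).$$
Both terms increase by $1$ when $\theta$ does, so $G_n$ is single-valued. It is bounded uniformly in $n$, and $|\nabla G_n|\le e^{O(n)}$.

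Let $\zeta_n$ be a smooth cutoff supported in $\Omega_n$, equal to $1$ on $\Omega_n'$, with $\|\zeta_n\|_{C^1}\le e^{O(n)}$. Put $D_n=\prod_{n_0\le j<n}N_j$. In phase I of cycle $n$, let $g=\zeta_nG_n/D_n$. For $n=n_0$, add the term $\zeta_{n_0}\cdot(\theta-\mathsf b(\theta))$. At all other times let $g=0$. Since
$$\ln D_n\ge\rho_*n^2/2+\tfrac23n^{3/2}-O(n),$$
we have $|g|+|g_x|\le\mathrm{const}\cdot e^{-\rho_*t}\le\mathrm{const}\cdot e^{-\rho t}$.

*Step 4: the Cauchy integral.* Let the state at time $1$ lie in $\Omega_{n_0}'$. Choose a local branch $\theta_{n_0}$ of $\arg z$, and put $\theta_{n+1}=N_n\mathsf a(\theta_n)+\eta_n$ along the trajectory. Then $\theta_n$ is a branch of $\arg z(T_n)$. The payoff telescopes: after phase I of cycle $n$, it equals
$$\theta_{n_0}-\mathsf b(\theta_{n+1})/D_{n+1}.\tag{4.5}$$

If $\mathsf b'(\theta_n)\ne0$, then $\mathsf a(\theta_n)$ is an integer, so $\theta_{n+1}\in[-\frac1{10},\frac1{10}]+\mathbb Z$. By induction the same holds for all later indices. Hence, on each trajectory, $\mathsf b'(\theta_n)\ne0$ for at most one $n$.

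In phase I of cycle $n>n_0$, the integrand of the Cauchy integral is the gradient of $\mathsf b(\theta_n)/D_n-\mathsf b(\theta_{n+1})/D_{n+1}$ with respect to the initial state. It therefore vanishes for all large $n$. By (4.5), for $u^0\equiv0$ the Cauchy integral converges absolutely at every point of $\Omega_{n_0}'$, and
$$\Lambda=\nabla\arg z.$$

*Step 5: the optimal pair.* The total payoff is a continuous function $\Pi$ of the state at time $1$. Let $z^*$ maximize $\Pi(z,0,0)$ over $|z|=1$. Take $(z^*,0,0)$ as the initial state, and let $Q\subset\Omega_{n_0}'$ be a small cube centred at it. The control only rotates $z$, so $u^0\equiv0$ is optimal.

On $[0,1]$, the matrix $A$ is the identity and $I_0=0$. The pair $(1,\Lambda_0)$ therefore gives there
$$\mathcal H=(\nabla\arg z)(2\pi iuz)=u.$$
This function is not maximized over $[-1,1]$ at $u=0$. Hence $(1,\Lambda_0)$ is not a multiplier. ∎
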